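# A SHORT PROOF OF THE FORMULAS FOR THE STABILITY AND QUASI-STABILITY RADII OF A VECTOR LEXICOGRAPHIC QUADRATIC BOOLEAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelichev and Nikulin determined the stability and quasi-stability radii of the lexicographic set of a vector Boolean problem with linear-quadratic criteria, when all coefficients are perturbed independently in the Chebyshev norm. We derive both formulas, under the original assumptions, from one observation: the fraction occurring in them is an arithmetic mean.

**MSC 2020.** 90C31, 90C29, 90C09.

This note concerns the two theorems of Emelichev and Nikulin [1]. They determine how far the coefficients of a vector linear-quadratic Boolean problem can be changed before a new lexicographic optimum appears, and before an old one is lost. Formulas for linear criteria on a system of subsets had been obtained by Emelichev and Berdysheva [2]. For a single linear criterion, the stability radius of an optimal solution is treated by Sotskov, Leontev and Gordeev [3], by Chakravarti and Wagelmans [4], and recently by Friedlander [5].

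The argument in [1] consists of four estimates, a lower and an upper one for each radius. The lower estimates use a lemma derived from four relations for norms and scalar products. Each upper estimate requires the choice of an extremal solution, the construction of a perturbation, and a computation of its effect.

Here all four estimates are replaced by one statement. To each solution we attach a number, its margin, which is a minimax of arithmetic means. Under perturbations smaller than $\varepsilon$, the margin runs through exactly the open interval of radius $\varepsilon$ around its initial value. Each theorem then amounts to locating zero relative to this interval. No Hölder inequality is needed, and neither is a separate treatment of radius zero.

The formulas belong to [1], and the ingredients of the proof have precedents. The products $x_ix_j$ are treated as additional coordinates in [1], and our Property 2 restates Properties 1 and 2 of that paper. The sign pattern in our lemma is that of the extremal perturbations in [1] and [4]. The closest statement we know is [5, Lemma 2.4]: for one linear criterion, the costs for which a given 0/1 vector is optimal with radius at least $\alpha>0$ form a translate of its optimality cone. The principle behind our lemma, that a monotone map commuting with the addition of constants is nonexpansive in the Chebyshev norm, is due to Crandall and Tartar [6]. The margin plays the role of a signed distance in the sense of Hiriart-Urruty [7]. Our contribution is the reduction of both theorems to one lemma about means. No result of these papers is assumed below.

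## 1. BASIC DEFINITIONS

Let $m,n\ge1$, write $N_p=\{1,\dots,p\}$, and fix a set of solutions $X\subseteq\{0,1\}^n$ with $|X|>1$. The criteria to be minimized on $X$ are

$$f_k(x,C)=\langle A_kx,x\rangle+\langle b_k,x\rangle,\qquad k\in N_m,$$

with arbitrary $A_k=[a_{ijk}]\in\mathbb R^{n\times n}$ and $b_k=[b_{ik}]\in\mathbb R^n$. The array $C=[c_{ek}]$ collects all the coefficients. Its index $e$ runs through the disjoint union $J=N_n\cup(N_n\times N_n)$, with $c_{ek}=b_{ik}$ for $e=i$ and $c_{ek}=a_{ijk}$ for $e=(i,j)$. If

$$T(x)=\{i:\ x_i=1\}\cup\{(i,j):\ x_i=x_j=1\},$$

then

$$f_k(x,C)=\sum_{e\in T(x)}c_{ek}.\tag{1}$$

A solution $x$ is a *lexicographic optimum* if, for some permutation $s$ of $N_m$, the vector $(f_{s_1},\dots,f_{s_m})$ takes its lexicographically least value on $X$ at $x$. These solutions form the nonempty *lexicographic set* $L(C)$. The problem is *non-trivial* if $L(C)\ne X$.

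For $\varepsilon>0$, let $\Omega(\varepsilon)$ consist of all real arrays $C'=[c'_{ek}]$ with $|c'_{ek}|<\varepsilon$ for all $e\in J$, $k\in N_m$. Put

$$\Theta_1=\{\varepsilon>0:\ L(C+C')\subseteq L(C)\ \text{ for all } C'\in\Omega(\varepsilon)\},$$

$$\Theta_2=\{\varepsilon>0:\ L(C)\subseteq L(C+C')\ \text{ for all } C'\in\Omega(\varepsilon)\}.$$

The *stability radius* is $\rho_1(C)=\sup\Theta_1$ and the *quasi-stability radius* is $\rho_2(C)=\sup\Theta_2$, where $\sup\emptyset=0$. In particular, $\sup\,(0,r]=r$ for every $r\ge0$. The problem is *stable* if $\rho_1(C)>0$ and *quasi-stable* if $\rho_2(C)>0$. Up to notation, these are the definitions of [1].

Finally, put

$$d(x,y)=\|x\|_1^2+\|y\|_1^2+\|x-y\|_1-2\langle x,y\rangle^2,$$

and define the *margin* of $x\in X$ by

$$g(x,C)=\min_{k\in N_m}\ \max_{y\in X\setminus\{x\}}\frac{f_k(x,C)-f_k(y,C)}{d(x,y)}.$$

Property 1 below shows that the denominators are positive.

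## 2. TWO PROPERTIES AND A LEMMA

**PROPERTY 1.** *For distinct $x,y\in X$, we have $d(x,y)=|T(x)\triangle T(y)|>0$, where $\triangle$ denotes the symmetric difference.*

Indeed, the supports of $x$ and $y$ differ in $\|x-y\|_1>0$ elements. Their Cartesian squares have $\|x\|_1^2$ and $\|y\|_1^2$ elements, of which $\langle x,y\rangle^2$ are common.

**PROPERTY 2.** *If $g(x,C)<0$, then $x\in L(C)$. If $g(x,C)>0$, then $x\notin L(C)$.*

In the first case, $x$ is the only minimizer of some criterion, so it is optimal for any order starting with that criterion. In the second case, $x$ minimizes no criterion, so it is optimal for no order.

**LEMMA.** *For every $C$, every $x\in X$ and every $\varepsilon>0$,*

$$\{g(x,C+C'):\ C'\in\Omega(\varepsilon)\}=\big(g(x,C)-\varepsilon,\ g(x,C)+\varepsilon\big).\tag{2}$$

*Proof.* Put $\sigma_e=1$ for $e\in T(x)$ and $\sigma_e=-1$ for $e\in J\setminus T(x)$. By (1) and Property 1, for all $k\in N_m$ and $y\in X\setminus\{x\}$,

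$$\frac{f_k(x,C)-f_k(y,C)}{d(x,y)}=\frac1{|T(x)\triangle T(y)|}\sum_{e\in T(x)\triangle T(y)}\sigma_ec_{ek}.$$

So $g(x,C)$ is a minimax of finitely many arithmetic means of the numbers $\sigma_ec_{ek}$.

If each of these numbers moves by less than $\varepsilon$, then so does each mean, and hence so does the minimax. This gives the inclusion $\subseteq$.

If the same $t$ is added to all these numbers, then $t$ is added to each mean, and hence to the minimax. The perturbation $c'_{ek}=t\sigma_e$ does this, and it belongs to $\Omega(\varepsilon)$ whenever $|t|<\varepsilon$. This gives $\supseteq$. □

## 3. THE STABILITY RADIUS

**THEOREM 1** ([1, Theorem 1]). *For every non-trivial problem with $m\ge1$ criteria,*

$$\rho_1(C)=\min_{x\in X\setminus L(C)}\ \min_{k\in N_m}\ \max_{y\in X\setminus\{x\}}\frac{f_k(x,C)-f_k(y,C)}{\|x\|_1^2+\|y\|_1^2+\|x-y\|_1-2\langle x,y\rangle^2}.$$

*Proof.* The right-hand side is $\varphi=\min\{g(x,C):\ x\in X\setminus L(C)\}$, and $\varphi\ge0$ by Property 2.

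If $\varepsilon\le g(x,C)$, the interval (2) contains only positive numbers. Otherwise it contains a negative number. By Property 2, therefore, $x$ lies outside $L(C+C')$ for all $C'\in\Omega(\varepsilon)$ if and only if $\varepsilon\le g(x,C)$. Requiring this for every $x\in X\setminus L(C)$ gives $\Theta_1=(0,\varphi]$. □

Let $S_1(C)=\{x\in X:\ g(x,C)\le0\}$. This is the set of solutions minimizing at least one criterion, called weak optima in [1]. It contains $L(C)$, and $\varphi>0$ says that it contains nothing else. Thus we recover the stability condition of [1].

**Corollary 1.** *A non-trivial problem is stable if and only if $L(C)=S_1(C)$.*

## 4. THE QUASI-STABILITY RADIUS

**THEOREM 2** ([1, Theorem 2]). *For every problem with $m\ge1$ criteria,*

$$\rho_2(C)=\min_{x\in L(C)}\ \max_{k\in N_m}\ \min_{y\in X\setminus\{x\}}\frac{f_k(y,C)-f_k(x,C)}{\|x\|_1^2+\|y\|_1^2+\|x-y\|_1-2\langle x,y\rangle^2}.$$

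*Proof.* The right-hand side is $\psi=\min\{-g(x,C):\ x\in L(C)\}$, and $\psi\ge0$ by Property 2.

If $\varepsilon\le-g(x,C)$, the interval (2) contains only negative numbers. Otherwise it contains a positive number. By Property 2, therefore, $x$ lies in $L(C+C')$ for all $C'\in\Omega(\varepsilon)$ if and only if $\varepsilon\le-g(x,C)$. Requiring this for every $x\in L(C)$ gives $\Theta_2=(0,\psi]$. □

Let $S_2(C)=\{x\in X:\ g(x,C)<0\}$. This is the set of solutions that are the unique minimizer of some criterion, called regular optima in [1]. It is contained in $L(C)$, has at most $m$ elements, and equals $L(C)$ exactly when $\psi>0$. This gives the next statement, also found in [1].

**Corollary 2.** *The problem is quasi-stable if and only if $L(C)=S_2(C)$, and in that case $|L(C)|\le m$. For $m=1$, quasi-stability is equivalent to uniqueness of the optimum.*

Corollary 4 of [1] states that $|L(C)|\le m$ is also sufficient for quasi-stability. This direction fails: for $m=|X|=2$ and $C=0$, we have $|L(C)|=2$, but all margins vanish and $\rho_2(C)=0$.

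We finish by computing the margins for the second example of [1]. Let $n=m=2$, $X=\{(1,1),(0,1),(1,0)\}$, $b_1=b_2=0$, and

$$A_1=\begin{pmatrix}4&0\\-2&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&3\\0&1\end{pmatrix}.$$

Here $d(x,y)=4$ for all distinct $x,y\in X$, and we obtain the following values.

| $x$ | $(f_1,f_2)$ | $g(x,C)$ |
|---|---|---|
| $(1,1)$ | $(2,4)$ | $1/2$ |
| $(0,1)$ | $(0,1)$ | $-1/2$ |
| $(1,0)$ | $(4,0)$ | $-1/4$ |

The last column gives $L(C)=\{(0,1),(1,0)\}$, $\rho_1(C)=1/2$ and $\rho_2(C)=1/4$. The values printed in [1, (15)] are twice these, which does not affect the inequality $\rho_1>\rho_2$ illustrated there.
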